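\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Near}{\mathrm{Near}}

\title{All-Pairs Distances with Pure Differential Privacy:\\ Error $n^{1/4+o(1)}$ on Every Undirected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the release of all shortest-path distances in a public undirected graph on $n$ vertices with private edge weights. The best known additive errors are $\tilde O(n^{1/2})$ under pure differential privacy and $\tilde O(n^{1/3})$ under approximate differential privacy. The best lower bound is $\tilde\Omega(n^{1/4})$.

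We close this gap, up to a factor $n^{o(1)}$, for polynomially bounded weights when an individual changes one weight by at most one. For integer weights this is exactly Sealfon's original $\ell_1$ notion of privacy. For every fixed $\epsilon>0$ and every graph, we give an $\epsilon$-differentially private algorithm with error $n^{1/4+o(1)}$. For $k\le n$ specified pairs the error is $k^{1/4}n^{o(1)}$. The algorithm takes exponential time.

The main tool is a concentration theorem for shortest paths with arbitrarily correlated lengths. Paths that respect a hierarchy fluctuate almost as little as sums of independent terms, once we reveal an amount of information far smaller than the total correlation of the lengths.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Private distances and the model}

Sealfon \cite{Sea16} proposed a model of differential privacy \cite{DMNS06} in which a graph is public and its edge weights are sensitive. A road map is known to everyone, for example, while the delay on each road depends on who is driving there. Adding Laplace noise to the weights gives all distances with error $\tilde O(n/\epsilon)$, and Sealfon asked whether this dependence on $n$ is necessary.

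If the shortest paths are public, the distances are linear queries and the optimal error is $\tilde\Theta(n^{1/4})$ \cite{DGUW23,BDG+24}. The exponent comes from two facts. A table of distances among about $\sqrt n$ hubs reduces the problem to paths with about $\sqrt n$ edges, and the noise on a \emph{fixed} path with $h$ edges has size $\sqrt h$. When the paths depend on the private weights, the second fact no longer helps. Minimizing over exponentially many paths selects the favorable noise, and the error can grow linearly in $h$. The open question is whether private paths really make the problem polynomially harder \cite{BDG+24,FLZ26}.

\subsection{Our results}

We show that they do not, when neighboring inputs differ on one edge and the weights are polynomially bounded.

\begin{theorem}\label{thm:main}
For all constants $A,\eta>0$ there is $c>0$ such that the following holds for all large $n$. Let $\G$ be a connected undirected graph on $n$ vertices, fix any $k\geq1$ pairs of vertices, and let $\exp(-\log^c n)\le\epsilon\le1$. There is an $\epsilon$-differentially private algorithm on weights in $[0,n^A]$ that, for every $\gamma\in(0,1)$, with probability $1-\gamma$ releases all $k$ distances with error at most
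$$\min(k,n)^{1/4}\,n^{\eta}+O(\log(1/\gamma)/\epsilon).$$
\end{theorem}

\paragraph{All-pairs distances}
For fixed $\epsilon$ the error is $n^{1/4+o(1)}$. The lower bound of \cite{BDG+24} holds for polynomially bounded integer weights, even under approximate privacy (see Appendix~\ref{app:lower}). So in this setting the optimal exponent is $1/4$ under both pure and approximate privacy.

\paragraph{Distances among terminals}
For all pairs among $h$ terminals the error is $\sqrt h\cdot n^{o(1)}$. The previous bound under pure privacy was $\tilde O(h)$ \cite{TE26}.

\paragraph{The approach}
The algorithm follows from a packing bound. Among the inputs within $r$ steps of a given input, only $\exp(o(r))$ can have distance tables that are pairwise $n^{1/4+\eta}$ apart. To prove this we draw the weights uniformly from a packing and identify them using $o(r)$ bits of information.

The weights drawn in this way are arbitrarily correlated, so the usual concentration inequalities do not apply. We use the fact that a shortest path does not return to a cluster of the graph long after leaving it. At a single scale, correlations between clusters can be made harmless by revealing $K$ times their total correlation, where $K$ is initially large. We then combine many scales at $J$ resolutions, computing each resolution from the next finer one. The costs telescope, which replaces $K$ by $\min(K/J,K^J)$. A constant number of repetitions makes $K$ tiny. The main difficulty is that each repetition needs to replace a large network by a small one. We do this by sampling the edges that lie on nearly shortest paths.

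\paragraph{Limitations and future directions}
The algorithm takes exponential time, and the $o(1)$ term decays very slowly. The theorem does not cover superpolynomial weights or polynomially small $\epsilon$. It also does not cover real weights under the full $\ell_1$ relation, where an individual may make tiny changes to many edges. We leave these cases open.

\paragraph{Scaling}
If an individual changes one weight by at most $\lambda$, then the weight bound and the error are both multiplied by $\lambda$. By group privacy, error $n^{1/4+o(1)}$ is also achievable when an individual changes polylogarithmically many weights by one each.

\subsection{Previous work on private distances}

\paragraph{Upper and lower bounds}
Chen et al.~\cite{CGK+23} obtained error $\tilde O(n^{2/3})$ under pure privacy. They, and independently Fan, Li and Li \cite{FLL22}, obtained $\tilde O(\sqrt n)$ under approximate privacy. Bodwin et al.~\cite{BDG+24} proved the lower bound $\tilde\Omega(n^{1/4})$.

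Two recent papers are closest to this one. Fan, Liu and Zou \cite{FLZ26} use the same single-edge relation as we do. Under approximate privacy they obtain $n^{1/3+o(1)}$ for general graphs and $n^{1/4+o(1)}$ for planar graphs. They report that Deng found the first bound independently. Tofighi Mohammadi and Ebrahimi \cite{TE26} extend these bounds to the $\ell_1$ relation with polylogarithmic overhead, and obtain $\tilde O(\sqrt n)$ under pure privacy. Unlike ours, these algorithms are efficient and allow unbounded weights.

\paragraph{Sources of the techniques}
The decomposition by dual total correlation in Lemma~\ref{lem:one} is an idea of Austin \cite{Aus18,Aus20}. Bounding the variance of a distance through the optimal path goes back to Kesten \cite{Kes93}. Hub sampling was applied to private distances in \cite{CGK+23,FLL22}, and edges on nearly shortest paths are used, for a different purpose, in \cite{FLZ26}. Lemma~\ref{lem:coarse} uses Littlestone's Winnow update \cite{Lit88}. Our algorithm is an iterated exponential mechanism \cite{MT07} with a score of inverse sensitivity type \cite{AD20}.

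\section{The privacy model}

Let $\G=(\V,\E)$ be a public, connected, simple undirected graph with $n=|\V|$. For weights $w:\E\to[0,n^A]$, let $d_w(u,v)$ be the shortest-path distance. We may assume that $A$ is a positive integer.

\begin{defn}
Two weight functions are \textbf{neighbors} if they differ on at most one edge, and by at most $1$ there.
\end{defn}

For integer weights this is equivalent to the condition $\|w-w'\|_1\le1$ of \cite{Sea16}.

\begin{defn}
An algorithm $\mathcal A$ is \textbf{$\epsilon$-differentially private} if $\Pr[\mathcal A(w)\in S]\le e^\epsilon\Pr[\mathcal A(w')\in S]$ for all neighbors $w,w'$ and all sets $S$. Its \textbf{error} is the largest absolute difference between a released distance and the true one.
\end{defn}

Rounding the weights down to multiples of $1/n$ preserves neighbors and changes each distance by at most $1$. We therefore work with the finite set $\X$ of rounded weight functions. Put $\dist(w,w')=\sum_e\lceil|w(e)-w'(e)|\rceil$. This metric is at most $1$ on neighbors, and $|d_w(u,v)-d_{w'}(u,v)|\le\dist(w,w')$.

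\section{Preliminaries}

Logarithms are natural unless a base is given. We write $H$ for entropy, $I$ for mutual information, and $\|Y\|_p=(\EE|Y|^p)^{1/p}$.

\begin{defn}
The \textbf{total correlation} of $X=(X_1,\dots,X_m)$ is $\TC(X)=\sum_iH(X_i)-H(X)$. In $\TC(X\mid Y)$ all entropies are conditioned on $Y$.
\end{defn}

The following facts are direct consequences of the chain rule.

\begin{lemma}\label{lem:tc}
\textup{(a)} For any set $G$ of coordinates, $I(X_G;X_{-G})\le\TC(X)$.
\textup{(b)} If each $Y_i$ is a function of $X_i$, then $\TC(X\mid Y)\le\TC(X)-\TC(Y)$.
\textup{(c)} If each $Y_i$ is generated from $X_i$ with independent randomness, then $I(Y;X)=\sum_iI(Y_i;X_i)-\TC(Y)$, and the pairs $(X_i,Y_i)$ have total correlation $\TC(X)$.
\end{lemma}

We also use two known results about metrics.

\begin{lemma}[Hopsets \cite{EN16}]\label{lem:hopset}
For every $\kappa>0$ there is $c_\kappa$ with the following property. Let $0<\zeta\le1/2$. To any connected weighted undirected graph on $N$ vertices one can add $O(N^{1+\kappa}\log N)$ edges, each weighted by the distance between its ends, so that every distance is attained within a factor $1+\zeta$ by a path with at most $\zeta^{-c_\kappa}$ edges.
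\end{lemma}

\begin{lemma}[Random partitions \cite{CKR04,FRT04,MN07}]\label{lem:ckr}
For every $\Delta>0$, a finite metric space has a random partition into sets of diameter at most $\Delta$ such that, for all $v$ and all $t\le\Delta/8$, the set $\Ball(v,t)$ is cut with probability at most
$$\frac{16t}{\Delta}\log\frac{|\Ball(v,\Delta)|}{|\Ball(v,\Delta/8)|}.$$
\end{lemma}

Zero weights in Lemma~\ref{lem:hopset} are handled by perturbation. In Lemma~\ref{lem:ckr} we identify points at distance zero.

\section{Distances in hierarchical networks}\label{sec:networks}

This section proves the concentration theorem. It does not involve privacy.

A \emph{hierarchy} of depth $L$ is a finite rooted tree with all leaves at depth $L$. Each leaf holds a finite-valued random variable, and these variables may be arbitrarily correlated. Let $X_C$ be the variables below the node $C$. Let $X$ be all of them, and let $\TC(X)$ be their total correlation.

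\begin{defn}
A \textbf{network} on a hierarchy is a directed acyclic multigraph. Each arc $e$ is attached to a node $C$ and has a real \textbf{length} $x_e$ that is a function of $X_C$. It also has a constant \textbf{center} $\hat x_e$ and a constant \textbf{width} $\alpha_e\ge0$, with $x_e\equiv\hat x_e$ if $\alpha_e=0$. The \textbf{size} of the network is its number of arcs. Its \textbf{deviation} is the random variable $Z=\max_{e:\alpha_e>0}|x_e-\hat x_e|/\alpha_e$.
\end{defn}

An arc is \emph{in} $C$ if it is attached to $C$ or to a descendant of $C$. Fix an integer $B$ larger than a suitable absolute constant. We define the \emph{norm} of a sequence $P$ of arcs in $C$ recursively. The \emph{pieces} of $P$ are its maximal blocks of consecutive arcs in a common child of $C$. Let $\sigma_{C'}$ be the sum of the norms of the pieces in the child $C'$, and put
\begin{equation}\label{eq:norm}
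\|P\|=\sum_{e\in P\text{ attached to }C}\alpha_e+\Big(\sum_{C'}\sigma_{C'}^2+\frac1B\sum_{C'\ne C''}\sigma_{C'}\sigma_{C''}\Big)^{1/2}.
\end{equation}
The last sum is over ordered pairs. The value does not depend on which node $C$ containing $P$ is used. Roughly, repeated visits to one child add linearly, while visits to up to $B$ different children add like independent errors.

\begin{lemma}\label{lem:norm}
\begin{itemize}
\item[\textup{(a)}] $\max_{e\in P}\alpha_e\le\|P\|\le\sum_{e\in P}\alpha_e$. The norm is monotone, homogeneous and subadditive in the widths.
\item[\textup{(b)}] $\|PQ\|\le\|P\|+\|Q\|$, and deleting arcs does not increase the norm.
\item[\textup{(c)}] If $P=P_1\cdots P_m$, then $\sum_i\|P_i\|^2\le\|P\|^2$.
\item[\textup{(d)}] Consider the maximal blocks of $P$ that are in a common node $\ell$ levels below $C$. Their norms and the widths of the remaining arcs sum to at most $B^{\ell/2}\|P\|$.
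\end{itemize}
\end{lemma}
\begin{proof}
The square root in \eqref{eq:norm} is a norm of the vector $\sigma$. On nonnegative vectors it is monotone and lies between $\max(\|\sigma\|_\infty,\|\sigma\|_1/\sqrt B)$ and $\|\sigma\|_1$. This gives (a), (b) and (d) by induction on the height of $C$. In (b), when two pieces merge, the inductive hypothesis bounds the new norm by the sum of the old ones.

For (c), induction and Minkowski's inequality give $\sum_i\sigma_{C'}(P_i)^2\le\sigma_{C'}(P)^2$. Cauchy--Schwarz gives the same bound for the cross terms. One more use of Minkowski's inequality includes the first sum in \eqref{eq:norm}.
\end{proof}

A \emph{pair in $C$} is a pair $(u,v)$ of distinct vertices joined by a path in $C$. Let $f_C(u,v)$ be the least length of such a path, and let $a_C(u,v)$ be the \emph{largest} norm of such a path. At the root we omit the subscript. All auxiliary variables $U$ below are finite-valued and are generated from $X$ using fresh randomness.

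\begin{theorem}\label{thm:conc}
For all constants $\rho\ge1$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds for large $n$, with $B=\lceil\log^{1/12}n\rceil$. For every hierarchy of depth at most $\rho\log n/\log B$ there is a variable $U$ with
$$I(U;X)\le\exp(-\log^cn)\cdot\TC(X)$$
such that, for every network of size at most $n^\rho$ with $Z\le1$ and every pair $(u,v)$,
$$\Pr\big[\,|f(u,v)-\EE[f(u,v)\mid U]|>n^\eta a(u,v)\,\big]\le n^{-3}.$$
\end{theorem}

We prove this by induction on the following property, for a fixed $p\ge2$.

\begin{defn}
Property $\PP(L,s,K,\Lambda)$ holds if every hierarchy of depth $L$ has a variable $U$ with $I(U;X)\le K\cdot\TC(X)$ such that, for every network of size at most $s$ and every pair $(u,v)$,
$$\|f(u,v)-f'(u,v)\|_p\le\Lambda\,a(u,v)\,\|Z\|_p.$$
Here $f$ and $f'$ are computed from two copies of $X$ that are conditionally independent given $U$.
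\end{defn}

The same $U$ must serve all networks. This will let us choose a network after conditioning on other information.

\subsection{One level}

\begin{lemma}\label{lem:one}
If $3\log_2B\le p\le B$, then $\PP(1,\,2^B,\,2B^4,\,O(p))$ holds.
\end{lemma}
\begin{proof}
\emph{A variance inequality.} Fix a partition of the leaves into $B$ groups $G$. For a law $\mu$ of $X$, the dual total correlation is $D(\mu)=H(X)-\sum_GH(X_G\mid X_{-G})$. By the chain rule and Lemma~\ref{lem:tc}(a),
$$0\le D(\mu)\le\sum_GI(X_G;X_{-G})\le B\cdot\TC(X).$$
Write the law of $X$ as a mixture of laws $\mu_U$ that minimizes the average of $D(\mu_U)-H(\mu_U)/2$. This function is continuous on a simplex, so a finite optimal mixture exists. Comparison with the trivial mixture gives $I(U;X)\le2B\cdot\TC(X)$.

Fix a component $\mu$ and a function $g$ with mean zero under $\mu$. Split $\mu$ into the equal mixture of $(1+t g)\mu$ and $(1-tg)\mu$. Up to $o(t^2)$, this lowers $H(X)$ by $t^2\Var(g)/2$ and lowers $H(X_G\mid X_{-G})$ by $t^2\,\EE\Var(g\mid X_{-G})/2$. Optimality therefore gives
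\begin{equation}\label{eq:poincare}
\Var(g)\le2\sum_G\EE\Var(g\mid X_{-G}).
\end{equation}

\emph{Moments.} Still under $\mu$, let $X^G$ be $X$ with the group $G$ resampled given the other groups. For a function $\phi$ with median $m$, put $\Delta^2=\sum_G(\phi(X^G)-\phi(X))_+^2$. The functions $g_\pm=(\phi-m)_\pm^{p/2}$ vanish with probability at least $1/2$, so $\EE g_\pm^2\le2\Var(g_\pm)$. By symmetry,
$$\EE\Var(g_\pm\mid X_{-G})=\EE\big[(g_\pm(X^G)-g_\pm(X))^2;\ \phi(X^G)>\phi(X)\big].$$
Now \eqref{eq:poincare} and the mean value theorem give $\EE|\phi-m|^p\le2p^2\,\EE[(|\phi-m|+\Delta)^{p-2}\Delta^2]$. By H\"older's inequality, $y=\|\phi-m\|_p$ satisfies $y^p\le2p^2(y+\|\Delta\|_p)^{p-2}\|\Delta\|_p^2$. If $y\ge p\|\Delta\|_p$ then $(y+\|\Delta\|_p)^{p-2}\le ey^{p-2}$. In either case $y\le3p\|\Delta\|_p$.

Take a network and a pair with $a=a(u,v)$. Replace the lengths of the arcs attached to the root by their centers. This changes $f(u,v)$ by at most $aZ$. For a path, let $\sigma_G$ be the total width of its arcs in the group $G$. Call the path \emph{balanced} if $\sum_G\sigma_G^2\le2a^2$. Let $\phi$ be the least length of a balanced $u$--$v$ path, if there is one. Using the balanced path that is optimal for $X$,
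$$\Delta\le\sqrt2\,a\,\big(Z(X)+\max_GZ(X^G)\big).$$
Since $B^{1/p}\le2$, averaging $p$th powers over $U$ shows that $\phi$ is within $O(p)\,a\|Z\|_p$ in $L_p$ of its conditional median.

\emph{Many partitions.} Carry out this construction independently for $B^3$ uniformly random partitions. Let $U$ now consist of all the partitions and all their variables. Then $I(U;X)\le2B^4\,\TC(X)$.

At most $2^B$ leaves carry arcs. Except with probability $4^Be^{-B^2/3}\le B^{-p}$, every two of them share a group in at most a $2/B$ fraction of the partitions. In that case the average of $\sum_G\sigma_G^2$ over the partitions is at most $2\|P\|^2$ for every path $P$. So every $u$--$v$ path is balanced for some partition, and we estimate $f(u,v)$ by the least of the conditional medians. Taking the largest of $B^3$ errors costs a factor $B^{3/p}\le2$.

In the exceptional case, which is independent of $X$, we compute the estimate from the centers. Its error is at most $\sqrt B\,aZ$. Altogether $f(u,v)$ is within $O(p)\,a\|Z\|_p$ in $L_p$ of a function of $U$, and the triangle inequality finishes the proof.
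\end{proof}

\subsection{Replacing a network by a small one}

In this subsection we fix $L\ge1$, $R=B^L$, an exponent $\xi\in(0,1/2]$, and a network whose widths are all at least $1$. A \emph{world} $x$ is any assignment of lengths to the arcs, and $f^x_C$ denotes the resulting distances.

For a pair $(u,v)$ in $C$, the \emph{corridor} $\K^x(t)$ is the set of arcs on $u$--$v$ paths in $C$ of length at most $f^x_C(u,v)+t$. For $z\ge0$, the \emph{tolerance} of the pair is
$$\tau^x_z=\max\big\{t\ge0:\ t\le z\,a_C(u,v)^{1+\xi}\,|\K^x(Rt)|^\xi\big\}.$$
A pair with a large corridor is thus allowed a slightly larger error. We will use three immediate facts. The maximum is attained with equality. Every $t>\tau^x_z$ satisfies $z\,a_C(u,v)^{1+\xi}|\K^x(Rt)|^\xi<t$. The ratio $\tau^x_z/z$ is nondecreasing in $z$. For $u=v$ the distance and tolerance are $0$.

Let $Z_C(x,y)$ be the least $z$ such that $|x_e-y_e|\le z\alpha_e$ for all arcs in $C$ and $|f^x_C-f^y_C|\le\max(\tau^x_z,\tau^y_z)$ for all pairs in $C$.

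\begin{lemma}\label{lem:tol}
Let $(u,v)$ be a pair in $C$, and let $z>0$.
\begin{itemize}
\item[\textup{(a)}] Let $\tau=\tau^x_{z'}$ with $z'\ge4z$. Take a $u$--$v$ path in $C$ of length at most $f^x_C(u,v)+R\tau/2$, and a subpath of it in a descendant $C'$. Let $\tau'$ be the tolerance $\tau^x_z$ of the ends of the subpath in $C'$. Then their corridor at $R\tau'$ is contained in the corridor $\K^x(R\tau)$ of $(u,v)$.
\item[\textup{(b)}] If $z\ge8Z_C(x,y)$, then $\tau^x_z\le\tau^y_{2z}$.
\item[\textup{(c)}] If $z\ge Z_C(x,y)$, then $|f^x_C(u,v)-f^y_C(u,v)|\le(Z_C(x,y)/z)\,\tau^x_{16z}$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:norm}(c), the value of $a$ for the ends of a subpath is at most $a_C(u,v)$.

(a) The corridor of the subpath is contained in $\K^x(R(\tau/2+\tau'))$. If $\tau'>\tau/2$, then the maximality of $\tau$ gives $\tau'<(\tau/2+\tau')/4$, a contradiction.

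(b) Put $Z=Z_C(x,y)$. We may assume that $\tau:=\tau^x_z\ge\tau^y_z$. Take an arc $e=(u',v')\in\K^x(R\tau)$. Let $t$ be the largest of the four tolerances at $Z$ of $(u,u')$ and $(v',v)$ in the two worlds. Then $e\in\K^y(R\tau+2t+2\tau)$. In the world that attains $t$, the corridor defining $t$ is therefore contained in the corridor of $(u,v)$ at $2R(\tau+t)$. Since $2(\tau+t)>\tau$, maximality gives $t\le(Z/z)\cdot2(\tau+t)$, so $t\le\tau/3$. Hence $e\in\K^y(2R\tau)$. This shows $|\K^y(2R\tau)|\ge|\K^x(R\tau)|$, and so $\tau^y_{2z}\ge2\tau$.

(c) We have $\max(\tau^x_Z,\tau^y_Z)\le(Z/8z)\max(\tau^x_{8z},\tau^y_{8z})$. Now apply (b) with $x$ and $y$ exchanged.
\end{proof}

We now set up the replacement. Fix a node $C$, and call its descendants $L$ levels below it its \emph{parts}. They are the leaves of a tree of depth $L$ with root $C$. Put
$$q=R^{1+1/\xi},\qquad\theta=1/(qR),\qquad T=\theta^{-1/\xi}.$$
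Fix $z>0$ and a reference world $o$. The \emph{margin} of a pair in a part is $m=\tau^o_{32z}$.

Call a world $x$ \emph{regular} if $Z_{C'}(x,o)\le z$ for every part $C'$, and $|x_e-\hat x_e|\le\theta^2z\alpha_e$ for every arc in $C$. For regular $x$, Lemma~\ref{lem:tol} shows that every pair in a part satisfies
\begin{equation}\label{eq:margin}
|f^x_{C'}-f^o_{C'}|\le m\le\tau^x_{64z}.
\end{equation}
A \emph{table} $g$ assigns a number to each pair in each part. It is \emph{accurate for $x$} if $|g-f^x_{C'}|\le2m/R$ for all these pairs.

\begin{lemma}\label{lem:small}
Let $(u,v)$ be a pair in $C$ with $a=a_C(u,v)$. Let $N\ge1$ and $\Gamma=64z\,a^{1+\xi}N^\xi$. There is a random network of size at most $R^{10/\xi^2}$, on the tree between $C$ and its parts, whose arc lengths depend on a table $g$. An arc attached to a part uses only that part's entries, and all other arcs have constant length. The network has a source and a sink, at distance $F(g)$, with the following properties.
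\begin{itemize}
\item[\textup{(a)}] Every source--sink path has norm at most $\Gamma$. The deviation is at most the largest ratio $|g-f^o_{C'}|/m$.
\item[\textup{(b)}] If $x$ is regular and $g$ is accurate for $x$, then $F(g)\ge f^x_C(u,v)-2\Gamma$.
\item[\textup{(c)}] If moreover $N=|\K^x(R\tau)|$, where $\tau=\tau^x_{6400z}$ is the tolerance of $(u,v)$, then $\tau=100\Gamma$, and $F(g)\le f^x_C(u,v)+13\Gamma$ with probability at least $1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Construction.} A \emph{route} is a chain of steps. A step is either an arc $e$ in $C$, of cost $\hat x_e+\theta^2z\alpha_e$, or a pair in a part, of cost $f^o_{C'}+m$. In a regular world the cost of a step is at least its length. The excess is at most $2\theta^2z\alpha_e$ for an arc and at most $2m$ for a pair.

Sample each arc in $C$ independently with probability $\min(1,8qT/N)$. Rank the sampled arcs by the least cost of a $u$--$v$ route that has the arc as a step, discarding arcs on no such route. Keep the first $\lfloor32qT\rfloor$, or all of them if there are fewer, and call them \emph{hubs}. A \emph{link} $(e,e')$ consists of two hubs in the same part $C'$ such that $(\mathrm{tail}\,e,\mathrm{head}\,e')$ is a pair in $C'$ with $m\le\Gamma a_{C'}/a$.

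The new network has a source, a sink, and one vertex for each hub. These stand for $u$, for $v$, and for the tail of the hub. It has the following arcs, whenever the required routes exist.
\begin{itemize}
\item The source has an arc of width zero, attached to $C$, to every other vertex. Its length is the least cost of a route between the corresponding vertices.
\item For each link $(e,e')$ in a part $C'$, there is an arc from $e$ to each hub and to the sink. Its length is the entry of $g$ for the link, plus the least cost of a route from $\mathrm{head}\,e'$ to the target. If the target is a hub, this route must have a step outside $C'$. The arc is attached to $C'$ and has width $\Gamma a_{C'}/a$. Its center is obtained by replacing $g$ with $f^o_{C'}$.
\end{itemize}
The network is acyclic. Since $qT\le R^{3/\xi^2}$, its size is at most $(33qT)^3\le R^{10/\xi^2}$.

\emph{Proof of (a).} The bound on the deviation follows from the definition of a link. A \emph{run} of a path in $C$ is a maximal subpath in one part. Lift a source--sink path to a $u$--$v$ path in $C$, using a path of largest norm for each link. Because of the required outside steps, different links lie in different runs. Replace each run by one arc whose width is the norm of the run, treating the parts as leaves. This preserves the norm, which is at most $a$. Deleting arcs, decreasing widths and scaling by $\Gamma/a$ now proves (a), by Lemma~\ref{lem:norm}.

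\emph{Proof of (b).} By (a) and Lemma~\ref{lem:norm}(d), the margins of the links on a source--sink path sum to at most $R\Gamma$. So their entries of $g$ have total error at most $2\Gamma$. Routes never underestimate, which gives (b).

\emph{Proof of (c).} The identity $\tau=100\Gamma$ is the defining equality for $\tau$. For a subpath $Q$ in a part, write $a(Q)$, $m(Q)$ and $\tau(Q)$ for the values of $a_{C'}$, $m$ and $\tau^x_{64z}$ at its ends. Write $\K(Q)$ for their corridor at $R\tau(Q)$. Suppose $Q$ lies on a $u$--$v$ path of length at most $f^x_C(u,v)+2\Gamma$. Then $\K(Q)\subseteq\K^x(R\tau)$ by Lemma~\ref{lem:tol}(a), and \eqref{eq:margin} gives
\begin{equation}\label{eq:cheap}
m(Q)\le\tau(Q)=\Gamma\Big(\frac{a(Q)}a\Big)^{1+\xi}\Big(\frac{|\K(Q)|}N\Big)^\xi\le\Gamma\,\frac{a(Q)}a.
\end{equation}

Let $P$ be a shortest $u$--$v$ path in $C$ for $x$. Replacing subpaths by paths of largest norm and applying Lemma~\ref{lem:norm} gives two bounds. First, $\sum a(Q)^2\le a^2$ over any disjoint subpaths. Second, the values $a(Q)$ of the runs and the widths of the remaining arcs sum to at most $Ra$.

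Call a run \emph{light} if $a(Q)\le R^{-1/\xi}a$, and \emph{heavy} otherwise. By \eqref{eq:cheap} the light runs have total margin at most $\Gamma$. There are at most $q$ heavy runs. Cut each heavy run from left to right into a single arc, a longest \emph{segment} with $a(Q)\le\theta a$ (possibly empty), a single arc, another such segment, and so on. A segment together with the next arc of its run has $a(Q)>\theta a$. So there are at most $q+\theta^{-2}\le2\theta^{-2}$ single arcs, and at most as many segments.

Call a segment \emph{fat} if $|\K(Q)|\ge N/T$. Any other segment has margin at most $\theta^2\Gamma$, so these have total margin at most $2\Gamma$. Mark the first and last fat segments of each heavy run. With probability at least $1-2qe^{-8q}\ge3/4$, the corridor of every marked segment contains a sampled arc. By Markov's inequality, with probability at least $3/4$ the corridor $\K^x(R\tau)$ contains at most $32qT$ sampled arcs. Assume both events.

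In each run with two distinct marked segments, reroute those segments through sampled arcs $e$ and $e'$ of their corridors. This lengthens $P$ by at most $2q\cdot R\theta\Gamma=2\Gamma$. By \eqref{eq:cheap}, the stretch from $e$ to $e'$ satisfies the margin condition for a link.

Outside these stretches the new path consists of the following steps:
\begin{itemize}
\item light runs and segments that are not fat, of total margin at most $3\Gamma$;
\item at most $2q$ marked segments or leftover ends of them, of total margin at most $2q\theta\Gamma\le\Gamma$;
\item single arcs, of total width at most $Ra+2\theta^{-2}a\le3\theta^{-2}a$.
\end{itemize}
Their total cost exceeds their length by at most $8\Gamma+6za\le9\Gamma$.

We check that the chosen arcs are hubs. Treat each stretch as the step $e$, one step between $e$ and $e'$, and the step $e'$. By \eqref{eq:cheap} this gives a $u$--$v$ route through all chosen arcs of cost at most $f^x_C(u,v)+(2R+12)\Gamma\le f^x_C(u,v)+R\tau$. Every sampled arc ranked no later than a chosen arc therefore lies in $\K^x(R\tau)$. There are at most $32qT$ such arcs, so the chosen arcs are hubs.

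The first arc of a run is never in a stretch. Hence the route between two consecutive stretches has a step outside the part of the earlier one. We have found a source--sink path of length at most $f^x_C(u,v)+2\Gamma+9\Gamma+2\Gamma$.
\end{proof}

\subsection{Many levels}

\begin{lemma}\label{lem:step}
Let $R=B^L$, $\xi\in(0,1/2]$ and $\Lambda\ge1$, and suppose that $\PP(L,R^{10/\xi^2},K,\Lambda)$ holds. Then for all integers $M,J\ge1$ and all $s\ge R$ we have
$$\PP\Big(ML,\ s,\ \min(K/J,K^J),\ (c_1\Lambda s^{5/p})^M\,R^{J+4/\xi}\,s^{2\xi}\Big),$$
where $c_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Take a hierarchy of depth $ML$. Call a node \emph{major} if its height is a multiple of $L$.

\emph{The variables.} Working upward, we define variables $U_{C,1},\dots,U_{C,J}$ for each major node $C$ that is not a leaf. For $j\ge1$, let $Y_{C,j}$ consist of all variables with index at least $j$ at $C$ and its descendants. For a leaf this collection is empty. Let $Y_{C,0}=(X_C,Y_{C,1})$. Thus $Y_{C,j}$ is a function of $Y_{C,j-1}$.

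Let $S_{C,j}$ be the tuple of the $Y_{C',j}$ over the parts $C'$ of $C$. For each value of $S_{C,j}$, apply the assumed property to the conditional law of $S_{C,j-1}$, placed on the tree between $C$ and its parts. Generate $U_{C,j}$ from $S_{C,j-1}$ accordingly, using fresh randomness. The output is $U=Y_{\mathrm{root},J}$.

The variables $U_{C,i}$ with $i>j$ are generated from $S_{C,j}$. So for $X_C$ and the variables of the parts, conditioning on $Y_{C,j}$ is the same as conditioning on $(S_{C,j},U_{C,j})$.

\emph{Information.} Put $t_{C,j}=\TC(S_{C,j})$. By Lemma~\ref{lem:tc}(b) and (c), for $j\ge1$,
\begin{align*}
I(Y_{C,j};X_C)&\le I(S_{C,j};X_C)+K\cdot\TC(S_{C,j-1}\mid S_{C,j})\\
&\le\sum_{C'}I(Y_{C',j};X_{C'})-t_{C,j}+K(t_{C,j-1}-t_{C,j}).
\end{align*}
Let $t_j=\sum_Ct_{C,j}$ and $i_j=I(Y_{\mathrm{root},j};X)$. Then $t_0=\TC(X)$, and summing over $C$ gives
$$i_j+t_j\le K(t_{j-1}-t_j).$$
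The sequence $i_j$ is nonincreasing, so summing over $j$ gives $Ji_J\le Kt_0$. Also $i_j$ and $t_j$ are both at most $Kt_{j-1}$, so $i_J\le K^Jt_0$.

\emph{Accuracy.} Fix a network of size at most $s$ and a pair $(u_0,v_0)$. If $a(u_0,v_0)=0$ there is nothing to prove. Otherwise rescale the widths so that $a(u_0,v_0)=s$, which does not affect the desired inequality. Then raise all widths below $1$ to $1$. This does not increase $Z$, and now $a(u_0,v_0)\le2s$.

For a major node $C$, take two copies of all its variables that are conditionally independent given $Y_{C,j}$. Let $x$ and $y$ be the resulting worlds. Let $\psi_{\ell,j}$ be the largest value of $\|Z_C(x,y)\|_p$ over the nodes $C$ of height $\ell L$. Then $\psi_{\ell,0}=0$ and $\psi_{0,j}\le2\|Z\|_p$. We claim that for $\ell,j\ge1$,
\begin{equation}\label{eq:rec}
\psi_{\ell,j}\le O(\Lambda s^{5/p})\cdot\big(\psi_{\ell-1,j}+R\,\psi_{\ell-1,j-1}+\theta^{-2}\|Z\|_p\big).
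\end{equation}

Fix $C$ of height $\ell L$. On each part $C'$, draw a reference world $o$ from the conditional law of $X_{C'}$ given $Y_{C',j}$. Also draw a world $\tilde x$ from the conditional law given the first copy of $Y_{C',j-1}$, and a world $\tilde y$ given the second copy. These draws use random seeds independent of everything else, with the same seeds for $\tilde x$ and $\tilde y$. Given the seeds, $o$ is a function of $S_{C,j}$, and the restriction of $\tilde x$ to $C'$ is a function of $Y_{C',j-1}$.

On $C'$, each of $(x,o)$ and $(\tilde x,o)$ is distributed as two copies given $Y_{C',j}$. The pair $(x,\tilde x)$ is distributed as two copies given $Y_{C',j-1}$. Let $\Xi$ be the maximum of
$$Z_{C'}(x,o),\qquad Z_{C'}(\tilde x,o),\qquad R\cdot Z_{C'}(x,\tilde x),\qquad\theta^{-2}|x_e-\hat x_e|/\alpha_e$$
over all parts and all arcs in $C$, together with the same quantities for $y$. At most $s$ parts contain arcs. So $\|\Xi\|_p$ is at most $O(s^{1/p})$ times the sum in parentheses in \eqref{eq:rec}.

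Fix $z>0$. Call a part \emph{active} if $z/R<Z_{C'}(\tilde x,o)\le z$. Let $g^x$ be the table that equals $f^{\tilde x}_{C'}$ on active parts and $f^o_{C'}$ on the others. Define $g^y$ from $\tilde y$ by the same rule. By Lemma~\ref{lem:tol}(c) we always have $|g^x-f^o_{C'}|/m\le Z_{C'}(\tilde x,o)/z$ on active parts.

Consider the network of Lemma~\ref{lem:small} for a pair $(u,v)$ in $C$ and an integer $N\le s$. Condition on $S_{C,j}$, on the seeds and on the sampled arcs. It is then a fixed network on the hierarchy whose leaves hold $S_{C,j-1}$, so the guarantee of $U_{C,j}$ applies to it. By Lemma~\ref{lem:small}(a) and Markov's inequality, after averaging over the conditioning,
\begin{equation}\label{eq:markov}
\Pr\big[|F(g^x)-F(g^y)|>\Lambda\Gamma\big]\le z^{-p}\,W_z,\qquad W_z:=\sum_{C'}\EE\big[Z_{C'}(\tilde x,o)^p;\ C'\text{ active}\big].
\end{equation}

Now suppose that $\Xi\le z$. Then $x$ is regular. By Lemma~\ref{lem:tol}, $|f^x_{C'}-f^{\tilde x}_{C'}|\le\tau^x_{16z}/R\le m/R$. On inactive parts also $|f^{\tilde x}_{C'}-f^o_{C'}|\le m/R$. So $g^x$ is accurate for $x$. The same statements hold for $y$.

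Suppose in addition that $Z_C(x,y)>6400\Lambda z$. No single arc can be responsible for this. So, after possibly exchanging $x$ and $y$, some pair in $C$ has
$$f^y_C(u,v)-f^x_C(u,v)>\tau^x_{6400\Lambda z}\ge\Lambda\tau^x_{6400z}.$$
Choose $N$ as in Lemma~\ref{lem:small}(c). With probability at least $1/2$ over the sampled arcs, $F(g^y)-F(g^x)>100\Lambda\Gamma-15\Gamma\ge\Lambda\Gamma$. There are at most $4s^3$ triples $(u,v,N)$, so \eqref{eq:markov} gives
$$\Pr[Z_C(x,y)>6400\Lambda z]\le\Pr[\Xi>z]+16s^3z^{-p}\,W_z.$$
Multiply by $(12800\Lambda z)^p$ and sum over $z\in\{2^i:i\in\mathbb Z\}$. A part is active for at most $1+\log_2R$ of these values. Hence
$$\EE\,Z_C(x,y)^p\le(12800\Lambda)^p\Big(2\,\EE\,\Xi^p+16s^4(1+\log_2R)\,\psi_{\ell-1,j}^p\Big),$$
which proves \eqref{eq:rec}.

By induction on $\ell$, we get $\psi_{M,J}\le O(\Lambda s^{5/p})^MR^J\theta^{-2}\|Z\|_p$, and $\theta^{-2}\le R^{4/\xi}$. Finally, at the root,
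$$|f^x(u_0,v_0)-f^y(u_0,v_0)|\le Z_{\mathrm{root}}(x,y)\,(2s)^{1+\xi}s^\xi.$$
The norm of the pair was $s$ before the widths were raised, so this is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $t=\lceil54\rho/\eta\rceil$ and
$$M=\big\lceil(\rho\log n/\log B)^{1/t}\big\rceil,\qquad p=M^2,\qquad J=\lceil\sqrt M\,\rceil.$$
Add a chain of nodes above the root to make the depth $M^t$. Note that $n^\rho\le B^{M^t}=n^{\rho+o(1)}$. Define constants downward by $\rho_t=1$, $\xi_i=1/(t^2\rho_i)$ and $\rho_{i-1}=10/\xi_i^2$. We prove
$$\PP\big(M^i,\ B^{\rho_iM^i},\ K_i,\ B^{\lambda_iM^i}\big)\qquad\text{for }i=0,\dots,t.$$
For large $n$, Lemma~\ref{lem:one} gives the case $i=0$, with $K_0=2B^4$ and $\lambda_0\le24/t+o(1)$. Lemma~\ref{lem:step} with $\xi=\xi_i$ gives $K_i=\min(K_{i-1}/J,K_{i-1}^J)$ and
$$\lambda_i\le\lambda_{i-1}+\log_Bc_1+\frac{5\rho_i}M+\frac{J+4/\xi_i}M+2\xi_i\rho_i=\lambda_{i-1}+\frac2{t^2}+o(1).$$
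Therefore $\lambda_t\le26/t+o(1)$, and the final value of $\Lambda$ is at most $n^{\eta/2}$. Moreover
$$K_{t-1}\le2B^4/J^{t-1}=(\log n)^{1/3-(t-1)/(2t)+o(1)}\le1/2,$$
so $K_t\le2^{-J}\le\exp(-\log^{1/(3t)}n)$. By Jensen's and Markov's inequalities, the failure probability is at most $n^{-\eta p/2}\le n^{-3}$.
\end{proof}

\section{Computing distances}

We return to the graph $\G$. The algorithm rests on the following packing bound.

\begin{theorem}\label{thm:packing}
For all constants $A$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds for large $n$. Let $w_0\in\X$, let $r\geq0$ be an integer, and let $\W\subseteq\X$ consist of weight functions with $\dist(w_0,w)\le r$. Suppose that any two members of $\W$ differ on some distance by more than $\min(r,n)^{1/4}n^\eta$. Then $\log|\W|\le r\exp(-\log^cn)$.
\end{theorem}

Put
$$\kappa=\eta/11,\qquad\beta=n^{4\kappa},\qquad h=n^\kappa\sqrt{\min(r,n)},\qquad\zeta=n^{-\kappa/\max(1,c_\kappa)},$$
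with $c_\kappa$ from Lemma~\ref{lem:hopset}. If $r<n^\kappa$ then $|\W|\le1$. The whole of $\X$ lies within distance $n^{A+2}$ of $w_0$. So we may assume that $n^\kappa\le r\le n^{A+2}$.

\subsection{A coarse metric}

We first describe the metric roughly, so that its clusters can be chosen without knowing $w$. Given $w$ and a pseudometric $D$ on $\V$, call a $w$-shortest path \emph{tight} if the $D$-distance between its ends is at most its length plus $5\beta$. Call a $w$-shortest path \emph{short} if it is a concatenation of at most $h$ tight paths, each of length at least $\beta$.

\begin{lemma}\label{lem:coarse}
There is a family of at most $\exp(rn^{-\kappa/2})$ pseudometrics on $\V$ such that every $w\in\X$ with $\dist(w_0,w)\le r$ has a member $D$ with the following properties.
\begin{itemize}
\item[\textup{(i)}] $d_w\le D\le(1+\zeta)d_w+\beta$.
\item[\textup{(ii)}] Every two vertices are joined by a $w$-shortest path that is a concatenation of at most three paths, each tight or short.
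\end{itemize}
\end{lemma}
\begin{proof}
Let $b=n^{2\kappa}$ and $\Delta=(w-w_0)_+$. Start with $y_e=n^{-2}$ on every edge. While some pair has $d_w>d_{w_0+y}+b$, record the pair and double $y$ along a canonical $(w_0+y)$-shortest path $P$ for it. The list of pairs determines the final $y$.

In each update $\Delta(P)>y(P)+b$. So the potential $\sum_e(y_e/2-\Delta_e\log y_e)$ drops by at least $b/2$. It starts at $O(r\log n)$ and is always at least $\|y\|_1/4-r\log(4r)$. Hence there are $O(r\log n/b)$ updates. At the end $\|y\|_1=O(r\log n)$ and $d_w\le d_{w_0+y}+b$.

Fix a $w$-shortest path for each pair. These paths have at most $n^4$ subpaths. The vector $\chi=(w_0+y-w)_+$ has total mass $O(r\log n)$. Sampling edges in proportion to $\chi$ gives a set of $O(r\log^2n/b)$ edges that meets every subpath of $\chi$-mass more than $b$. Let $\V_1$ be the set of their endpoints, so that $|\V_1|\le\min(r,n)$. Cut the fixed paths at the vertices of $\V_1$ into \emph{sections}. Each section is a sampled edge or has $\chi$-mass at most $b$.

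The sections with both ends in $\V_1$ form a weighted graph on $\V_1$ whose distances are given by $d_w$. Take a hopset of this graph from Lemma~\ref{lem:hopset}. Also sample a set $\V_2\subseteq\V_1$ of size $O(|\V_1|\log n/h)$ that meets every subpath with at least $h/2$ vertices of $\V_1$. Record the exact distance $d_w$ for the ends of each sampled edge, for each hopset edge, and for each pair in $\V_2$. The whole record has $O(\log n+rn^{-\kappa}\log^4n)\le rn^{-\kappa/2}$ bits.

Let $D$ be the largest pseudometric that is at most $d_{w_0+y}+b$ and at most the recorded distances. Then $d_w\le D$, and $D$ overestimates each section by at most $2b$. Use the hopset between the first and last vertices of $\V_1$ on a fixed path. This gives $D\le(1+\zeta)d_w+2b(n^\kappa+2)$, which proves (i).

For (ii), cut a fixed path at its first and last vertices in $\V_2$, if it has any. The middle is tight. Each remaining path has at most $h$ sections. If its length is below $\beta$, it is tight by (i). Otherwise group its sections greedily into paths of length at least $\beta$, adding the remainder to the last group. Each group consists of one section and at most two paths of length below $\beta$. So $D$ overestimates it by at most $2b+4\beta\le5\beta$.
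\end{proof}

\subsection{The packing bound}

Next we express short paths as paths of small norm. We use the value of $B$ from Theorem~\ref{thm:conc}.

\begin{lemma}\label{lem:embed}
Fix a pseudometric $D$, and let $w\in\X$ be random, always satisfying \textup{(i)} of Lemma~\ref{lem:coarse}. There is a random tree of depth $O(\log n/\log B)$, independent of $w$, with the edge weights divided among its leaves. For each $u,v\in\V$ it carries a network of size $n^{O(1)}$ with $Z\le1$, whose source--sink paths have norm at most $n^{8\kappa}\sqrt h$. The source--sink distance $f_{uv}$ satisfies
$$d_w(u,v)\le f_{uv}\le D(u,v).$$
For each $w$ in which $u$ and $v$ are joined by a short path, $f_{uv}=d_w(u,v)$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
\emph{The tree.} Let $\Delta_\ell=2\beta B^\ell/\zeta$, and let $L$ be least with $\Delta_L\ge n^{A+1}$. For $0\le\ell<L$, draw independent partitions $\mathcal P_\ell$ of $(\V,D)$ with diameter $100\Delta_\ell$ from Lemma~\ref{lem:ckr}. The root cluster is $\V$, at level $L$. The children of a cluster at level $\ell+1$ are its nonempty intersections with the sets of $\mathcal P_\ell$. Give each edge weight to the leaf containing a fixed endpoint of the edge. Then $X_C$ includes the weights of all edges inside the cluster $C$.

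\emph{The network.} An \emph{itinerary} is a sequence of stops $(v_0,t_0),(v_1,t_1),\dots$ from $u$ to $v$, with integer times $0=t_0<t_1<\dots\le n^{A+1}$. Each move between consecutive stops is labeled by a cluster containing both vertices, and by positive integers $b_0,\dots,b_{L-1}$ that are powers of two. An \emph{$\ell$-slab} is a time interval $[j\Delta_\ell,(j+1)\Delta_\ell)$. A move belongs to the slab in which it starts.

Let $T_i=\Delta_0\zeta^{-i/2}$ for $i=0,1,\dots$, stopping once $T_i\ge n^{A+1}$. There are $O(1)$ such values. An itinerary is \emph{legal} if it satisfies three conditions.
\begin{enumerate}
\item For each $i$, divide time into intervals of length $T_i$. Let $(v',t')$ be any stop, and let $(v'',t'')$ be the first stop in its interval or the first stop in the preceding interval. Then $|D(v'',v')-(t'-t'')|\le3\zeta T_i$.
\item The label $b_\ell$ is constant on each $\ell$-slab. It exceeds the number of moves in that slab whose cluster has level $\ell+1$.
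\item The sum of $\prod_\ell b_\ell$ over all moves is at most $hn^\kappa$.
\end{enumerate}
Legality can be checked move by move. It suffices to remember $O(1)$ stops, the running sum, and each current $b_\ell$ with a counter smaller than $b_\ell$. Since $\prod_\ell b_\ell\le hn^\kappa$, these labels and counters have at most $2^L(hn^\kappa)^2$ possible values. So there are $n^{O(1)}$ states.

The network has these states as vertices and the legal moves as arcs. A move from $v'$ to $v''$ with cluster $C$ is attached to $C$. It has center $D(v',v'')$ and width $5\beta$. Its length is the distance from $v'$ to $v''$ in the induced graph $\G[C]$, possibly infinite, clipped to the interval $[D(v',v'')-5\beta,\,D(v',v'')]$. Join the final states to the sink by arcs of length zero, and add a source--sink arc of length $D(u,v)$. These extra arcs have width zero and are attached to the root. Each move has length at least $d_w(v',v'')$, so $d_w(u,v)\le f_{uv}\le D(u,v)$.

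\emph{The norm.} Consider two stops whose times differ by $t>\Delta_0$, and take $i$ with $T_{i-1}<t\le T_i$. Condition 1 compares both of them with a common stop. Their $D$-distance is therefore at least $t-6\zeta T_i\ge t/2$. It follows that all stops in one cluster of level $\ell$ occur within time $200\Delta_\ell$.

Scale the widths of the moves to $1$. We claim that, for an absolute constant $c_2$, any consecutive moves $P$ in a cluster of level $\ell$ satisfy
\begin{equation}\label{eq:itin}
\|P\|^2\le200\Delta_0\,c_2^\ell\sum_{e\in P}\prod_{i<\ell}b_i(e).
\end{equation}
For $\ell=0$ this holds because $P$ has at most $200\Delta_0$ moves.

Now let the cluster have level $\ell+1$. Then $P$ meets $O(B)$ of the $\ell$-slabs, and its moves in any one child meet $O(1)$ of them. Cut the pieces of $P$ at slab boundaries into fragments. Distinct children are disjoint vertex sets, so consecutive pieces are separated by a move of level $\ell+1$. By condition 2, a slab contains at most $b_\ell$ fragments and at most $b_\ell$ such moves. Lemma~\ref{lem:norm}(b) and Cauchy--Schwarz give
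$$\|P\|^2\le O(1)\sum_{\text{fragments }Q}b_\ell(Q)\,\|Q\|^2+O(B)\sum_{e\in P\text{ of level }\ell+1}b_\ell(e).$$
Since $B\le\Delta_0$, this proves \eqref{eq:itin}. We have $c_2^L=n^{o(1)}$ and $\Delta_0\le2n^{5\kappa}$. By condition 3, with the original widths the norm is at most $5\beta\,(n^{6\kappa+o(1)}h)^{1/2}\le n^{8\kappa}\sqrt h$.

\emph{Short paths.} Given a short path, make each of its tight subpaths a move. Label the move by the lowest cluster that contains the whole subpath. The move then has exactly the length of the subpath. Let the time of a stop be the length traveled so far, rounded down. Condition 1 follows from (i), because $\zeta T_i\ge2\beta$. Let $b_\ell$ be the least power of two exceeding the number of subpaths in the slab that are cut by $\mathcal P_\ell$. Then condition 2 holds.

For condition 3, fix a move starting at a vertex $v'$, and let $g_\ell=\log(|\Ball(v',\Delta_{\ell+1})|/|\Ball(v',\Delta_\ell)|)$. Then $\sum_\ell g_\ell\le\log n$. Apart from the last one, the subpaths in its $\ell$-slab have total length at most $2\Delta_\ell$. One of length $\lambda\ge\beta$ lies in a $D$-ball of radius $3\lambda$ centered within $5\Delta_\ell$ of $v'$. By Lemma~\ref{lem:ckr} it is cut with probability at most $\lambda g_\ell/(2\Delta_\ell)$. So $\EE\,b_\ell\le4+2g_\ell$. By independence and the inequality of arithmetic and geometric means,
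$$\EE\prod_\ell b_\ell\le(4+2\log n/L)^L=n^{o(1)},$$
since $L=o(\log n)$. There are at most $h$ moves, so condition 3 holds with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
By Lemma~\ref{lem:coarse}, a subfamily $\W'$ with $\log|\W'|\ge\log|\W|-rn^{-\kappa/2}$ shares one pseudometric $D$. Let $w$ be uniform in $\W'$. It differs from $w_0$ on at most $r$ edges, and each weight has $n^{O(1)}$ possible values. So $\sum_eH(w(e))=O(r\log n)$. This bounds the total correlation for every division of the weights among leaves.

Draw $\lceil3\log_2n\rceil$ independent trees from Lemma~\ref{lem:embed}. Apply Theorem~\ref{thm:conc} to each of them independently, with $\kappa$ in place of $\eta$. Together the trees and the resulting variables carry information at most $O(r\log^2n)\exp(-\log^cn)$ about $w$.

Let $\hat d(u,v)$ be the least of the estimates $\EE[f_{uv}\mid U]$ over the trees, and let $\alpha=n^{10\kappa}\min(r,n)^{1/4}$. With probability at least $1/2$, we have $\hat d\ge d_w-\alpha$ for all pairs, and $\hat d\le d_w+2\alpha$ for all pairs joined by a tight or short path. Minimize the sum of $\hat d$ over chains of at most three pairs. By (ii), this gives every distance within $6\alpha$. Since $12\alpha\le\min(r,n)^{1/4}n^\eta$, it identifies $w$. Fano's inequality now gives
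$$\tfrac12\log|\W'|\le\log2+O(r\log^2n)\exp(-\log^cn).$$
As $r\ge n^\kappa$, the theorem follows after decreasing $c$.
\end{proof}

\subsection{The algorithm}

Fix the $k$ pairs and $\eta\in(0,1)$. Let $\Near(w,a)$ be the set of $y\in\X$ whose distances on these pairs are within $a$ of those of $w$. Put
$$\alpha=\min(kn^\eta,n)^{1/4}n^\eta,\quad J=\lceil n^\eta\rceil,\quad m=\lceil3/\eta\rceil,\quad\epsilon_i=6^{i-m-1}\epsilon,\quad a_{i,j}=2\alpha(iJ+j).$$
The algorithm refines a distribution over synthetic weight functions. Each round divides by the current mass of a neighborhood, so that many candidates with similar distances count as one.

\begin{mdframed}
\begin{center}{\bf Algorithm 1: Private distances}\end{center}
{\bf Input}: weights $w\in\X$.
\begin{enumerate}
\item Let $\pi_0$ be the uniform distribution on $\X$.
\item For $i=0,\dots,m$, let $\pi_{i+1}(y)$ be proportional to
$$\nu_i(y)=\pi_i(y)\cdot\max\left\{\frac{e^{-\epsilon_i\dist(w,w')}}{\pi_i(\Near(w',a_{i,j+1}))}:\ w'\in\X,\ 0\le j<J,\ y\in\Near(w',a_{i,j})\right\}.$$
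\item Sample $y$ from $\pi_{m+1}$ and release its distances.
\end{enumerate}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} Suppose that each probability in $\pi_i$ changes by a factor at most $e^{\epsilon_i}$ between neighboring inputs, as is true for $i=0$. Then $\nu_i$ changes by a factor at most $e^{3\epsilon_i}$, and $\pi_{i+1}$ by a factor at most $e^{6\epsilon_i}=e^{\epsilon_{i+1}}$. Since $\epsilon_{m+1}=\epsilon$, the algorithm is $\epsilon$-differentially private.

\emph{Accuracy.} For an integer $r\ge0$, let $\W_r$ be a maximal family within distance $r$ of $w$ in which any two members differ by more than $\alpha$ on one of the $k$ pairs. We claim that $|\W_r|\le e^{\epsilon_0r/2}$. For $r\le kn^\eta$ this follows from Theorem~\ref{thm:packing}, taking $c$ in Theorem~\ref{thm:main} smaller than the constant there. For larger $r$ it holds because there are only $n^{O(k)}$ possible tables of $k$ distances.

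Consider the $y$ whose maximum in $\nu_i$ is attained at some $(w',j)$ with $\dist(w,w')=r$. Choose $w''\in\W_r\cap\Near(w',\alpha)$. Then
$$y\in\Near(w'',a_{i,j}+\alpha)\subseteq\Near(w',a_{i,j+1}).$$
So the $y$ assigned to one pair $(w'',j)$ have total $\nu_i$-mass at most $e^{-\epsilon_ir}$. The total mass for this value of $r$ is at most
\begin{equation}\label{eq:shell}
Je^{-\epsilon_ir/2}.
\end{equation}
Summing over $r$ gives $\nu_i(\X)\le3J/\epsilon_i$.

Let $K_i=-\log\pi_i(\Near(w,a_{i,0}))$. The $J$ ratios $\pi_i(\Near(w,a_{i,j}))/\pi_i(\Near(w,a_{i,j+1}))$ have product at least $e^{-K_i}$. Taking $w'=w$ and the best $j$ gives
\begin{equation}\label{eq:mass}
\nu_i(\Near(w,a_{i+1,0}))\ge e^{-K_i/J}.
\end{equation}
Hence $K_{i+1}\le K_i/J+\log(3J/\epsilon_0)$. Since $K_0\le\log|\X|\le n^3\le J^m$, we get $K_m=O(\log n)\le J$.

In the last round, \eqref{eq:mass} shows that $\nu_m(\X)\ge1/e$. By \eqref{eq:shell}, with probability $1-\gamma$ the output has a maximizer $w'$ with $\dist(w,w')=O(\log(n/\gamma)/\epsilon)$. Its error, including the rounding of the input, is then at most
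$$a_{m,J}+O(\log(n/\gamma)/\epsilon)+1\le\min(k,n)^{1/4}n^{3\eta}+O(\log(1/\gamma)/\epsilon).$$
Replacing $\eta$ by $\eta/3$ completes the proof.
\end{proof}

\appendix
\section{The lower bound with small integer weights}\label{app:lower}

The lower bound is due to \cite{BDG+24}. We check here that it holds for polynomially bounded integer weights, using bit-reversal paths as in \cite{TE26}.

\begin{theorem}
Let $\epsilon,\delta,\gamma>0$ be sufficiently small constants, and let $\ell\geq2$ be a power of two. There is a graph with $n=4\ell^2$ vertices and $\ell^2$ specified pairs on which every $(\epsilon,\delta)$-differentially private algorithm with failure probability $\gamma$ has error $\tilde\Omega(n^{1/4})$, even for integer weights at most $n^2$.
\end{theorem}
\begin{proof}
For $0\le i<\ell$ and $1\le y\le2\ell$, take disjoint edges $e_{i,y}$ of weight $\ell^4+x_{i,y}$, where $x_{i,y}$ is a private bit. Join the right end of $e_{i-1,y}$ to the left end of $e_{i,y}$ with weight $\ell^4$. Join it also to the left end of $e_{i,y+1}$, when that edge exists, with weight $\ell^4+2\ell\cdot\mathrm{rev}(i)$. Here $\mathrm{rev}$ reverses the $\log_2\ell$ binary digits.

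Let $y\le\ell$ and $0\le d<\ell$. Whatever the bits are, the shortest path from the left end of $e_{0,y}$ to the right end of $e_{\ell-1,y+d}$ rises exactly at the indices with $1\le\mathrm{rev}(i)\le d$. Up to public constants, these distances are therefore $Qx$ for an $\ell^2\times2\ell^2$ zero-one matrix $Q$ with $\ell$ ones in each row.

Suppose that the values of $d$ for two paths differ by $g>0$. Any $g$ consecutive integers contain a dyadic block of length at least $g/4$, and bit reversal maps this block to a full arithmetic progression with difference at most $4\ell/g$. So the two paths share $O(\ell/g)$ private edges. Paths with equal $d$ are disjoint, so the overlaps of a fixed path with all paths of a given $d$ sum to at most $\ell$. Hence $\mathrm{tr}(QQ^T)=\ell^3$ and $\mathrm{tr}((QQ^T)^2)=O(\ell^4\log\ell)$. By H\"older's inequality, the singular values of $Q$ sum to $\Omega(\ell^{5/2}/\sqrt{\log\ell})$.

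For an $m\times N$ matrix, the hereditary discrepancy is at least the sum of the singular values divided by $O(\sqrt{mN}\log m)$ \cite{MNT20}. For small constants $\epsilon,\delta,\gamma$, the error of privately releasing $Qx$ is at least the hereditary discrepancy divided by a polylogarithmic factor \cite{MN12,CGK+23}. The error is therefore $\tilde\Omega(\sqrt\ell)=\tilde\Omega(n^{1/4})$.
\end{proof}

\end{document}
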